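# The Price of Convexity in Multi-Class Confidence-Weighted Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence-weighted (CW) learning updates a Gaussian over weight vectors so that the current example is classified correctly with probability at least $\eta$. For two classes, writing the covariance as a square makes this update a convex program [7]. We show that the technique stops at two classes. With full covariances, arbitrary class-dependent features and any $\eta\in(1/2,1)$, no change of variables fixed in advance makes both the objective and the three-class constraint convex. This holds in every dimension $d\ge11$ if only the covariance is reparametrized, and in all sufficiently large dimensions if the mean and covariance are reparametrized together.

We also bound convex relaxations, for all changes of variables that keep the two-class update convex. The best confidence they can guarantee with three classes is $2\eta-1$, exactly in the first case and as $d\to\infty$ in the second. With $k$ classes it is at most $\eta^{k-1}+o(1)$ as $d\to\infty$, while pairwise constraints guarantee $1-(k-1)(1-\eta)$.

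## 1 Introduction

Margin-based online learners usually extend from two classes to many without difficulty. One margin constraint becomes several, and the update remains convex. Confidence-weighted (CW) learning [9] appears to be an exception. It constrains the probability that a random weight vector is correct, and the probability of beating several rival labels at once does not split into separate constraints.

The two-class constraint is not convex in the covariance $\Sigma$ either. Crammer, Dredze and Pereira [7] showed that this is only a matter of coordinates: after substituting $\Sigma=\Upsilon^2$, both the constraint and the objective are convex. For more classes, Crammer, Dredze and Kulesza [6] observed that the update is no longer a convex problem and worked with pairwise constraints instead. The two-class case shows, however, that failure in one set of variables does not rule out success in another.

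We rule out every fixed change of variables for the full-covariance update in high dimension, at every confidence $\eta\in(1/2,1)$. The change need not be continuous or one-to-one, and it may use any finite number of variables. When it acts on the covariance alone, as in [7], eleven dimensions are enough.

The obstruction is quantitative. Take any variables in which the two-class update is convex, and replace the multi-class constraint by any convex relaxation. In high dimension, there is an example on which the relaxation accepts a Gaussian whose error probability is nearly $2(1-\eta)$ for three classes, and nearly $1-\eta^{k-1}$ for $k$ classes. Pairwise constraints in the variables of [7] never accept an error above $(k-1)(1-\eta)$. They are therefore optimal for three classes, and optimal to first order in $1-\eta$ for each fixed $k$.

We first describe the multi-class update and define its convex forms. We then state the lower bounds, illustrate them with examples, and discuss related work. The main proofs are in the appendix.

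## 2 Multi-Class Confidence-Weighted Classification

An instance comes with one feature vector in $\mathbb R^d$ for each of $k$ labels. As in [6], these vectors are arbitrary. Subtracting each rival's vector from that of the true label gives $x_1,\dots,x_{k-1}\in\mathbb R^d$. The weight vectors that rank the true label first form the cone

$$K=\{w:\ x_j\cdot w\ge0\ \text{ for } j=1,\dots,k-1\}. \tag{1}$$

We identify a $k$-class example with its cone. The $x_j$ may repeat, so the $k$-class examples include those with fewer classes. The same cone describes a batch of $k-1$ binary examples that must all be classified correctly.

Let $\mathcal G$ be the set of Gaussians $\mathcal N(\mu,\Sigma)$ on $\mathbb R^d$ with $\Sigma\succ0$. The *confidence* of $q\in\mathcal G$ on $K$ is the probability $q(K)$. Given the current distribution $p$, the exact update solves

$$\min_{q\in\mathcal G}\ \mathrm D_{\rm KL}(q\,\|\,p)\quad\text{s.t.}\quad q(K)\ge\eta . \tag{2}$$

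Throughout, $\eta\in(1/2,1)$ and $\phi=\Phi^{-1}(\eta)>0$, where $\Phi$ is the standard normal distribution function. For two classes the constraint reads

$$\mu\cdot x\ \ge\ \phi\sqrt{x^\top\Sigma x}. \tag{3}$$

## 3 Convex Forms of the Update Rule

A *change of variables* is a map $\pi$ from a convex subset $\Omega$ of a finite-dimensional space onto $\mathcal G$. It may depend on $d$ and $\eta$, but not on the current distribution or the example. In the new variables, the objective and the feasible set of (2) are

$$D_p(\theta)=\mathrm D_{\rm KL}(\pi(\theta)\,\|\,p),\qquad \Omega_K=\{\theta\in\Omega:\ \pi(\theta)(K)\ge\eta\}.$$

We call $\pi$ a *convex form* if it achieves what the substitution of [7] achieves:

- **(i)** $D_p$ is convex for every $p\in\mathcal G$.
- **(ii)** $\Omega_K$ is convex for every two-class example $K$.

We say that $\pi$ *acts on the covariance alone* if $\Omega=\mathbb R^d\times\Theta$ and $\pi(\mu,\theta)=\mathcal N(\mu,\Sigma(\theta))$. The square-root form $\pi_{\rm sq}(\mu,\Upsilon)=\mathcal N(\mu,\Upsilon^2)$, with $\Upsilon\succ0$, is of this kind.

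### 3.1 Convex Relaxations

A convex relaxation replaces $\Omega_K$ by a convex set that contains it. The tightest choice is the convex hull. The best confidence that a relaxation in the variables $\pi$ can guarantee on all $k$-class examples is therefore

$$c_k(\pi)=\inf\big\{\pi(\theta)(K):\ K\text{ a $k$-class example},\ \theta\in\operatorname{conv}\Omega_K\big\}. \tag{4}$$

If every $\Omega_K$ is convex, then $c_k(\pi)\ge\eta$.

### 3.2 Pairwise Constraints

The simplest relaxation imposes (3) once for each rival. It gives the following standard bound.

**Lemma 1** *The square-root form satisfies $c_k(\pi_{\rm sq})\ge1-(k-1)(1-\eta)$.*

**Proof:** The inequalities $\mu\cdot x_j\ge\phi\|\Upsilon x_j\|$ define a convex set containing $\Omega_K$. On this set each rival wins with probability at most $1-\eta$. Apply the union bound. ■

## 4 Analysis

The analysis has two parts. We show that extra variables give no extra freedom, and then we bound $c_k(\pi)$ for all convex forms.

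### 4.1 Invariance to Extra Variables

Write $\mu(\theta)$ and $\Sigma(\theta)$ for the parameters of $\pi(\theta)$, and $Q=\Sigma+\mu\mu^\top$ for its second moment.

**Lemma 2** *Let $\pi$ be a change of variables satisfying (i).*

1. *The mean $\mu$ is affine in $\theta$, $x^\top Qx$ is convex for every $x$, and $\log\det\Sigma$ is concave.*
2. *There is an affine map $P$ into $\mathbb R^n$, with $n\le d(d+3)/2$, such that $\pi=\pi'\circ P$ for some $\pi'$. The set $P\Omega$ has nonempty interior, $\pi'$ is continuous on that interior, and the objectives of $\pi'$ have bounded sublevel sets.*

*The same holds with $n\le d(d+1)/2$ if $\mathcal G$ is replaced throughout by the centered Gaussians.*

The proof is in the appendix. Affine maps preserve convex hulls, so passing from $\pi$ to $\pi'$ preserves (i), (ii) and $c_k$.

### 4.2 Lower Bounds on the Loss of Confidence

Our first theorem shows that no other way of writing the covariance improves on the square root for three classes.

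**Theorem 3** *Let $\eta\in(1/2,1)$ and $d\ge11$. Every convex form $\pi$ that acts on the covariance alone has*

$$c_3(\pi)\le 2\eta-1 .$$

Lemma 1 shows that the square-root form attains this bound. The second theorem covers all convex forms and any number of classes.

**Theorem 4** *For every $\eta\in(1/2,1)$, $k\ge3$ and $\delta>0$ there is a $d_0$ such that, for $d\ge d_0$, every convex form $\pi$ has*

$$c_k(\pi)\le\min\{2\eta-1,\ \eta^{k-1}\}+\delta .$$

The proofs are in the appendix. The value of $d_0$ that they give is very large, and we have not tried to reduce it.

**Corollary 5** *Let $\eta\in(1/2,1)$ and $k\ge3$. If $d$ is large enough in terms of $\eta$, no change of variables makes all objectives $D_p$ and all $k$-class feasible sets $\Omega_K$ convex. For changes that act on the covariance alone, $d\ge11$ suffices.*

**Proof:** Such a change would be a convex form with $c_3\ge\eta>2\eta-1$. ■

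The idea behind both theorems is a count. There are about $\epsilon^{-d^2/4}$ well-separated Gaussians that have standard deviation $\epsilon$ in half of the directions. Condition (i) confines them to a small part of $\Omega$, and condition (ii) limits how quickly their large variances can change. As a result, many of them lie in a region where averaging hardly reduces the large variances. Such an average is too spread out to satisfy the joint constraint.

## 5 Examples

The loss is easy to see for the square-root form. Let $d=m=k-1$, let $K$ be the positive orthant, and for small $\xi>0$ set

$$\mu_j=\phi e_j+\sqrt\xi\,\mathbf 1,\qquad \Upsilon_j=e_je_j^\top+\xi I\qquad(j=1,\dots,m).$$

The $j$th Gaussian spends its error probability on the $j$th rival and almost never loses to the others, so it is feasible. At the average of these $m$ points, the margins are independent with mean $\phi/m+\sqrt\xi$ and standard deviation $1/m+\xi$. The confidence there tends to $\eta^m$ as $\xi\to0$. One might hope to repair this with variables whose averages have smaller standard deviations. Theorem 4 says that this cannot be done for all covariances at once.

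The table compares the two sides.

| $\eta$ | $k$ | Pairwise guarantee | Ceiling for all convex forms as $d\to\infty$ |
|---|---|---|---|
| 0.90 | 3 | 0.800 | 0.800 |
| 0.90 | 5 | 0.600 | 0.657 |
| 0.99 | 10 | 0.910 | 0.914 |
| 0.99 | 20 | 0.810 | 0.827 |

**Restricted covariances:** Some richness of the covariance family is necessary. If $\Sigma=\sigma^2I$, the constraint says that $\mu/\sigma$ lies in $\{z:\mathcal N(z,I)(K)\ge\eta\}$. This set is convex by Prékopa's theorem [15], so the exact update is convex in $(\mu,\sigma)$ for every $k$. Our proofs use the off-diagonal entries of $\Sigma$ and do not apply to diagonal CW.

## 6 Related Work

The closest earlier work is that of Crammer, Dredze and Kulesza [6], who introduced multi-class CW, noted its non-convexity and used pairwise constraints. We know of no earlier result that excludes other variables or bounds all convex relaxations. AROW [8] and soft CW [17] replace the hard constraint by a penalty. Replacing the error probability by the expectation of a convex loss gives convexity in a square root of the covariance, as in Gaussian variational inference [4]. These methods change the problem, while we ask what is possible for (2) itself.

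The constraint in (2) is a joint chance constraint. Splitting such a constraint by the union bound is a standard device [14]. Lubin, Bienstock and Vielma [11] proved exact convexity for two-sided bounds on a single Gaussian linear form. Other work gives conditions for convexity at high probability levels [10]. In all of these results the decision variables are given.

The (B)-theorem [5] states that the Gaussian measure of a symmetric convex set is log-concave along geometric means of covariances. Recent extensions weaken the symmetry assumption [1, 12]. These results concern curved paths, whereas ours concern straight segments in arbitrary coordinates.

Our proofs borrow three tools. Playing the volume of a convex set against that of its polar, as we do in Lemma 7, comes from polytope approximation [2]. Theorem 4 also uses the Gilbert–Varshamov greedy construction of codes and Natarajan's counting lemma [13].

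## 7 Conclusion

For full covariances and general features in high dimension, the exact convexity of CW learning does not extend beyond two classes. Among fixed changes of variables that keep the two-class update convex, pairwise constraints in the square-root variables are optimal for three classes. For $k\ge4$, the best guarantee in high dimension lies between $1-(k-1)(1-\eta)$ and $\eta^{k-1}+o(1)$, and we have not determined it exactly. Our theorems do not cover restricted feature maps, variables chosen anew on each round, or surrogate objectives.

## Appendix: Proofs

### Lemma 2

For $p=\mathcal N(\nu,S)$,

$$2D_p=\operatorname{Tr}(S^{-1}Q)-2\nu^\top S^{-1}\mu-\log\det\Sigma+\text{const}. \tag{5}$$

Limits of positive multiples of convex functions are convex. Sending $\nu$ to infinity in each direction shows that $\mu$ is affine. Taking $\nu=0$ and $S^{-1}=I+txx^\top$ with $t\to\infty$ shows that $x^\top Qx$ is convex. Taking $\nu=0$ and $S=tI$ with $t\to\infty$ shows that $\log\det\Sigma$ is concave. This proves the first part.

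For the second part, work in the affine hull of $\Omega$. The map $F=(\mu,Q)$ is locally Lipschitz in the interior. Let $\theta$ and $\theta\pm h$ lie in a fixed compact ball in the interior, and put $\Delta Q=Q(\theta+h)+Q(\theta-h)-2Q(\theta)\succeq0$. With $p=\pi(\theta)$, formula (5) and the first part give

$$\operatorname{Tr}\big(\Sigma(\theta)^{-1}\Delta Q\big)\le2D_p(\theta+h)+2D_p(\theta-h)\le C\sum_\pm\|F(\theta\pm h)-F(\theta)\|^2 . \tag{6}$$

The last inequality holds because the divergence is smooth and is minimized, with value zero, when its arguments agree.

Thus each $x^\top Qx$ is convex with second differences $O(\|h\|^2)$. A function that is both convex and semiconcave has a locally Lipschitz gradient [3]. So $F$ has a locally Lipschitz derivative and is twice differentiable almost everywhere. At such points, (6) gives $0\le\partial_h^2(x^\top Qx)\le C\|\partial_hF\|^2$ for unit $x$. Cauchy–Schwarz for this positive semidefinite Hessian yields

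$$|\partial_{h'}\partial_h(x^\top Qx)|\le C\,\|\partial_hF\|\,\|\partial_{h'}F\| .$$

Since $\mu$ is affine, polarization in $x$ gives $\|\nabla\partial_hF\|\le C\|\partial_hF\|$ almost everywhere on the ball. Hence $\log(t+\|\partial_hF\|)$ is locally Lipschitz, uniformly in $t>0$. The zero set of $\partial_hF$ is therefore open as well as closed. It follows that the derivative of $F$ has the same kernel $H$ at all interior points. Its codimension $n$ is at most $d(d+3)/2$, the number of coordinates of $F$.

Interior points that differ by an element of $H$ have the same image. To extend this to the boundary, fix an interior point $o$. For any $\theta\in\Omega$,

$$D_{\pi(\theta)}\big((1-t)\theta+to\big)\le t\,D_{\pi(\theta)}(o),$$

so $\pi((1-t)\theta+to)\to\pi(\theta)$ as $t\to0$. Thus $\pi$ factors through the projection $P$ along $H$. We now assume $H=\{0\}$.

For $c>0$ the set $\{D_p\le c\}$ has nonempty interior, because it contains any simplex in $\Omega$ after enough shrinking toward a preimage of $p$. If it were unbounded, its interior would contain a ray. Along the ray, $\mu$ is bounded and affine, hence constant. Each $x^\top\Sigma x$ is bounded and convex, hence nonincreasing. Also $\log\det\Sigma$ is bounded and concave, hence nondecreasing. So $\Sigma$ is constant, contradicting $H=\{0\}$.

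The centered case is the same argument with $\mu=0$. ■

### Auxiliary Lemmas

From now on $\pi$ is reduced as in Lemma 2, and $|\cdot|$ denotes volume in $\mathbb R^n$ or the size of a finite set. Lemmas 6 and 8 use only (i), and they hold in the centered case too. Their constants may depend on $\pi$ and $d$.

We use two elementary facts. First, $D_p$ is convex and vanishes at a point $\theta_p$, so for $c\ge1$,

$$\{D_p\le c\}\subseteq\theta_p+c\,\big(\{D_p\le1\}-\theta_p\big). \tag{7}$$

Second, the inequality $\lambda-1-\log\lambda\le2$ forces $1/25\le\lambda\le5$. Hence

$$D_{\mathcal N(\nu,S)}\le1\quad\Longrightarrow\quad S/25\preceq\Sigma\preceq5S,\qquad(\mu-\nu)^\top S^{-1}(\mu-\nu)\le2 . \tag{8}$$

Fix $r<d$ and a constant $C$. Let $Z_\rho$ be the set of $\theta$ for which $\pi(\theta)$ satisfies

$$\mathrm E\|w\|^2\le C,\qquad\log\det\Sigma\ge C\log\rho,\qquad\mathrm E(y\cdot w)^2\le C\rho^2 ,$$

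the last for all unit vectors $y$ in some $r$-dimensional subspace. The first lemma says that these nearly singular Gaussians occupy little volume.

**Lemma 6** *As $\rho\to0$, $\ |Z_\rho|\le\rho^{r(r-1)/2+o(1)}$.*

**Proof:** For a subspace $Y$, let $S_Y$ equal $\rho^2I$ on $Y$ and $I$ on $Y^\perp$. With $C'$ a large constant, put

$$\Gamma_Y=\{D_{\mathcal N(0,S_Y)}\le1\},\qquad\Gamma_Y^+=\{D_{\mathcal N(0,S_Y)}\le C'\log(1/\rho)\}.$$

By (7), $|\Gamma_Y^+|\le\rho^{o(1)}|\Gamma_Y|$ uniformly in $Y$. Let $V_j$ be the average of $|\Gamma_Y|$ over uniformly random $j$-dimensional $Y$. By Lemma 2, $V_0$ is a finite constant.

Fix $Y$ of dimension $j$ and draw a uniform unit vector $y\perp Y$. By (8), $\Gamma_{Y+\mathbb Ry}\subseteq\Gamma_Y^+$. If a point lies in both $\Gamma_{Y+\mathbb Ry}$ and $\Gamma_{Y+\mathbb Ry'}$, then (8) gives

$$1-(y\cdot y')^2\le y'^\top S_{Y+\mathbb Ry}\,y'\le25\,y'^\top\Sigma y'\le125\rho^2 .$$

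So each point belongs to $\Gamma_{Y+\mathbb Ry}$ with probability $O(\rho^{d-j-1})$. Integrating over $\Gamma_Y^+$ and averaging over $Y$ gives $V_{j+1}\le\rho^{d-j-1+o(1)}V_j$. Therefore

$$V_r\le\rho^{rd-r(r+1)/2+o(1)} .$$

A point of $Z_\rho$ lies in $\Gamma_Y^+$ whenever $Y$ is within angle $\rho$ of the subspace in its definition. The $r$-dimensional subspaces form a manifold of dimension $r(d-r)$, so this event has probability at least $c\rho^{r(d-r)}$. Hence $c\rho^{r(d-r)}|Z_\rho|\le\rho^{o(1)}V_r$, which is the claim. ■

The second lemma finds many points on whose hull a convex function is almost affine.

**Lemma 7** *Let $L,R\ge1$, and let $f:\mathbb R^n\to\mathbb R$ be convex and $L$-Lipschitz. Let $z_1,\dots,z_N$ have norm at most $R$, and let $V$ be the volume of the union of the balls of radius $L^{-1/2}$ around them. There is a set $J$ of at least $c_nN/\sqrt{V(RL)^n}$ indices such that every convex combination supported on $J$ satisfies*

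$$f\Big(\sum_i\lambda_iz_i\Big)\ge\sum_i\lambda_if(z_i)-1 .$$

*Here $c_n>0$ depends only on $n$.*

**Proof:** Let $\Psi(z)=f(z)+L\|z\|^2$, with convex conjugate $\Psi^*$. Define

$$e_i(g)=\Psi(z_i)+\Psi^*(g)-g\cdot z_i,\qquad G_i=\{e_i\le1\},\qquad H_i=z_i+\tfrac12(G_i-G_i)^\circ,$$

where $\circ$ denotes the polar. The function $e_i$ is convex and nonnegative, and it vanishes at a subgradient $g_i$ of $\Psi$ at $z_i$.

Strong convexity gives $e_i(g)\le\|g-g_i\|^2/(4L)$. So $G_i$ contains a ball of radius $2\sqrt L$, and $H_i$ lies within distance $L^{-1/2}$ of $z_i$. For $g\in G_i$ and unit $h$,

$$g\cdot h\le\Psi(z_i+h)-\Psi(z_i)+1\le5RL,$$

so $G_i$ lies in the ball of radius $5RL$. By John's theorem, a translate of $G_i$ lies between a centered ellipsoid $E$ and $nE$. Then $(G_i-G_i)^\circ\supseteq(2nE)^\circ$, and so $|G_i|\,|H_i|\ge c_n'>0$.

We claim that if $z\in H_i$ and $g$ is a subgradient of $\Psi$ at $z$, then $g\in G_i$. Indeed, $g$ minimizes $e_i(g)-g\cdot(z-z_i)$, so $e_i(g)\le(g-g_i)\cdot(z-z_i)$. If $e_i(g)>1$, the point $g'=g_i+(g-g_i)/e_i(g)$ lies in $G_i$ and has $(g'-g_i)\cdot(z-z_i)\ge1$. This contradicts $z\in H_i$.

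Let $J$ be a largest set of indices whose $G_i$ share a point $g$. By the claim, no point lies in more than $|J|$ of the $H_i$ either. Cauchy–Schwarz gives

$$c_n'N^2\le\sum_i|G_i|\ \sum_i|H_i|\le C_n|J|^2(RL)^nV .$$

Finally, for $z=\sum_{i\in J}\lambda_iz_i$ we have $\Psi(z)\ge g\cdot z-\Psi^*(g)\ge\sum_i\lambda_i\Psi(z_i)-1$. Subtracting $L\|z\|^2\le\sum_i\lambda_iL\|z_i\|^2$ gives the stated inequality. ■

We now combine the two lemmas. Choose affine coordinates in which some sublevel set of an objective contains the closed unit ball. Let $u$ be a subvector of $w$, and let $f(\theta)=\mathrm E\|u\|^2$, which is convex by Lemma 2. Write $\ell=\log(1/\epsilon)$.

**Lemma 8** *Fix $\gamma>0$. Suppose that for each small $\epsilon$ we have a finite family $(\theta_T)_{T\in\mathcal T}$ in $\Omega$ with $f(\theta_T)\le C$ and*

$$(1-\sqrt\epsilon)\,\theta_T+\sqrt\epsilon\,\beta\in Z_{\sqrt\epsilon}\qquad\text{whenever }\|\beta\|\le1 .$$

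*Put $z_T=(1-\epsilon/\ell)\theta_T$. As $\epsilon\to0$, there is $J\subseteq\mathcal T$ with*

$$|J|\ge|\mathcal T|\,\epsilon^{\,n/2-r(r-1)/8+o(1)}$$

*such that $f\ge\min_Tf(z_T)-\gamma$ on the convex hull of $\{\theta_T:T\in J\}$.*

**Proof:** Let $\tau=\epsilon/\ell$. By convexity, $0\le f\le O(1)$ on the ball of radius $\tau$ around $z_T$. So $f$ has a supporting affine function at $z_T$ with slope $O(1/\tau)$. Let $\tilde f$ be the maximum of these affine functions.

Points of $Z_{\sqrt\epsilon}$ have $D_{\mathcal N(0,I)}=O(\ell)$, so (7) gives $\|\theta_T\|=O(\ell)$. We may therefore apply Lemma 7 to $2\tilde f/\gamma$ and the points $z_T$, with $L=\ell^2/\epsilon$ and $R=\ell^2$.

Scaling by $(1-\sqrt\epsilon)/(1-\tau)\in[1/2,1]$ maps all the balls of radius $L^{-1/2}$ into $Z_{\sqrt\epsilon}$. By Lemma 6, $V\le\epsilon^{r(r-1)/4+o(1)}$, which gives the bound on $|J|$. For $\theta$ in the hull,

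$$f(\theta)+\tau f(0)\ge f((1-\tau)\theta)\ge\tilde f((1-\tau)\theta)\ge\min_Tf(z_T)-\gamma/2 ,$$

and $\tau f(0)\le\gamma/2$ for small $\epsilon$. ■

Both theorems also use the following identity, valid for $0<t<1$:

$$\frac{\operatorname{Var}X}{t}+\frac{\operatorname{Var}X'}{1-t}-\operatorname{Var}(X+X')=\frac{\operatorname{Var}\big(X-t(X+X')\big)}{t(1-t)} . \tag{9}$$

### Theorem 3

Since $\mu$ is a free variable, (ii) and (3) imply that $\sqrt{x^\top\Sigma(\theta)x}$ is convex on $\Theta$ for every $x$. We set $\mu=0$ until the last step and apply the centered case of Lemma 2 to $\Theta$. Thus $n\le d(d+1)/2$. Choose coordinates in which $\{D_{\mathcal N(0,I)}\le1\}$ contains the unit ball, and fix a small $\xi>0$.

#### A Family of Covariances

Let $r=\lceil d/2\rceil\ge6$ and write $w=(u,v)\in\mathbb R^{d-r}\times\mathbb R^r$. Let $\mathcal T$ be a grid of spacing $\epsilon/\xi$ in $[0,1]^{r\times(d-r)}$. For $T\in\mathcal T$, define $q_T=\pi(\theta_T)$ by making

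$$u\sim\mathcal N(0,I),\qquad v-Tu\sim\mathcal N(0,\epsilon^2I)$$

independent. The vectors $y$ with $y\cdot w=\alpha\cdot(v-Tu)$ for some $\alpha$ form an $r$-dimensional subspace $Y_T$. Under $q_T$, the variable $y\cdot w$ has standard deviation at most $\epsilon$ for unit $y\in Y_T$.

Let $\epsilon\le\rho\le1$ and $\|\beta\|\le1$. Convexity of the standard deviations and concavity of $\log\det\Sigma$ give, at $(1-\rho)\theta_T+\rho\beta$,

$$\mathrm E\|w\|^2=O(1),\qquad\mathrm E(y\cdot w)^2=O(\rho^2)\ \text{ for unit }y\in Y_T,\qquad\log\det\Sigma\ge2r\log\epsilon-O(1). \tag{10}$$

With $\rho=\sqrt\epsilon$ this is the hypothesis of Lemma 8. With $\rho=\epsilon$ and $\beta=0$ it gives

$$2D_{q_T}((1-\epsilon)\theta_T)=\mathrm E\big[\|u\|^2+\epsilon^{-2}\|v-Tu\|^2\big]-d+2r\log\epsilon-\log\det\Sigma=O(1).$$

Now $z_T=(1-1/\ell)\theta_T+(1/\ell)(1-\epsilon)\theta_T$, so $D_{q_T}(z_T)=O(1/\ell)$. Hence $f(z_T)=d-r+o(1)$, uniformly in $T$.

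Apply Lemma 8 with $\gamma=\xi/2$. For both parities of $d$,

$$r(d-r)-\frac{d(d+1)}4+\frac{r(r-1)}8=\frac{r(r-5)}8>0 .$$

So for small $\epsilon$ the set $J$ contains two distinct matrices $T_1,T_2$. Let $q$ be the Gaussian at the midpoint of $\theta_{T_1}$ and $\theta_{T_2}$. The matrix $I-\mathrm E_quu^\top$ is positive semidefinite by Lemma 2, and its trace is at most $\xi$.

#### Finishing the Proof

Take a row $l$ in which $T_1$ and $T_2$ have different values $A_1$ and $A_2$. Define the linear functions

$$U=\frac{(A_1-A_2)\cdot u}{\|A_1-A_2\|},\qquad X=\frac{v_l-A_2\cdot u}{\|A_1-A_2\|},\qquad X'=U-X .$$

Since $\|A_1-A_2\|\ge\epsilon/\xi$, the standard deviations of $(X,X')$ are at most $(1+\xi,\xi)$ under $q_{T_1}$ and at most $(\xi,1+\xi)$ under $q_{T_2}$. Under $q$ both are therefore at most $1/2+\xi$. Also $1-\xi\le\operatorname{Var}_qU\le1$. By (9), the variables $X-U/2$ and $X'-U/2$ have variance $O(\xi)$ under $q$, with an absolute constant.

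Consider the three-class example $K=\{X\ge0,\ -X'\ge0\}$. The functions $X$ and $X'$ are linearly independent. So we can choose means $\mu_1$ and $\mu_2$ at which $(X,-X')$ equals $(\phi+\sqrt\xi,\sqrt\xi)$ and $(\sqrt\xi,\phi+\sqrt\xi)$, respectively.

At $(\mu_i,\theta_{T_i})$, one inequality of $K$ holds with probability at least $\eta+c\sqrt\xi$. The other fails with probability at most $\xi$, by Chebyshev's inequality. Both points thus lie in $\Omega_K$ when $\xi$ is small.

At their midpoint, $2(X,-X')$ converges in distribution as $\xi\to0$ to $(\phi+Z,\phi-Z)$, where $Z$ is standard normal. The confidence therefore tends to $\Pr[|Z|\le\phi]=2\eta-1$. ■

### Theorem 4

The means can no longer be chosen at the end, so we build them into the family through a few extra coordinates. The proof has four steps. We construct the family, verify the hypothesis of Lemma 8, extract $m$ Gaussians from the resulting set, and form the example.

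We take $m=k-1$ for the bound $\eta^{k-1}$, and $m=2$ for the bound $2\eta-1$. Parameters are chosen in the following order: $\xi\in(0,1)$ is small in terms of $m,\eta,\delta$; then $d$ is large; then, given $\pi$, we let $\epsilon\to0$.

#### A Family of Gaussians

Let $B=32m$, and let $r$ be the largest multiple of $B$ with $2r+m+1\le d$. Put $s=r/B$ and $t=\lceil r^{2/3}\rceil$. Since $d=2r+O(m)$, all sufficiently large $d$ satisfy

$$t\le s,\qquad\frac{4\sqrt r}{\xi^2}\le t-m,\qquad r^2-2Btr-\frac{d(d+3)}4+\frac{r(r-1)}8>\frac{r^2}{16}. \tag{11}$$

Let $\mathcal C\subset[0,1]^{s\times r}$ be a maximal set in which the difference of any two elements has $t$th largest singular value at least $\epsilon/\xi$. Then

$$c\,\epsilon^{-sr+2tr}\le|\mathcal C|\le C\epsilon^{-sr}. \tag{12}$$

The upper bound holds because the elements are $\epsilon$-separated. For the lower bound, maximality says that every matrix in the cube is within $\epsilon/\xi$, in operator norm, of an element of $\mathcal C$ plus a bounded matrix of rank less than $t$. Such a matrix is a product of bounded $s\times t$ and $t\times r$ matrices, so all of them can be covered by $O(\epsilon^{-2tr})$ balls of radius $\epsilon$. Each element of $\mathcal C$ thus accounts for volume $O(\epsilon^{sr-2tr})$.

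Let $\mathcal T=\mathcal C^B$, viewed as $r\times r$ matrices made of $B$ blocks of rows. Write $w=(u,v,a,b)$, where $u,v\in\mathbb R^r$, $b\in\mathbb R$, and $a$ has at least $m$ coordinates. Let $\kappa=2+4\phi$ and $e_0=0$. For $T\in\mathcal T$ and $0\le j\le m$, define $q_{T,j}=\pi(\theta_{T,j})$ by making

$$u\sim\mathcal N(0,I),\quad v-Tu\sim\mathcal N(0,\epsilon^2I),\quad a\sim\mathcal N(e_j,\xi^2I),\quad b\sim\mathcal N(\kappa\epsilon,\epsilon^2)$$

independent. Put $\theta_T=\frac1m\sum_{j=1}^m\theta_{T,j}$. By convexity, $f(\theta_T)\le r$ and

$$D_{q_{T,0}}(\theta_T)\le1/(2\xi^2). \tag{13}$$

#### Bounding the Small Variances

Let $p_0$ have identity covariance, with mean $\kappa$ in coordinate $b$ and zero elsewhere. Choose coordinates on $\Omega$ in which $\{D_{p_0}\le1\}$ contains the unit ball.

Define $Y_T$ as before and take a unit vector $y\in Y_T$. Both margins $b\pm y\cdot w$ satisfy (3) at the following points.

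- At each $\theta_{T,j}$, their mean is $\kappa\epsilon$ and their standard deviation is at most $\sqrt2\,\epsilon$.
- On the unit ball, (8) gives mean at least $\kappa-2$ and standard deviation at most $\sqrt{10}$.

By (ii), they also satisfy (3) at $(1-\rho)\theta_T+\rho\beta$ for $\epsilon\le\rho\le1$ and $\|\beta\|\le1$. Their means there are $O(\rho)$ because $\mu$ is affine. Since $\phi>0$, their standard deviations are $O(\rho)$ as well. With Lemma 2 this gives, at that point,

$$\mathrm E\|w\|^2=O(1),\qquad\mathrm Eb^2+\mathrm E(y\cdot w)^2=O(\rho^2),\qquad\log\det\Sigma\ge2(r+1)\log\epsilon-O(1). \tag{14}$$

With $\rho=\sqrt\epsilon$ this is the hypothesis of Lemma 8. With $\rho=\epsilon$ and $\beta=0$ it gives $D_{q_{T,0}}((1-\epsilon)\theta_T)=O(1)$, since the covariance of $q_{T,0}$ has log-determinant $2(r+1)\log\epsilon+O(1)$. Combining this with (13) yields $D_{q_{T,0}}(z_T)\le\xi^{-2}$ for small $\epsilon$.

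Passing to the marginal of $u$ can only decrease the divergence. Let $\lambda_i$ be the eigenvalues of the covariance of $u$ at $z_T$. Since $\lambda-1-\log\lambda\ge(1-\lambda)_+^2/2$, we get $\sum_i(1-\lambda_i)_+^2\le4\xi^{-2}$. By Cauchy–Schwarz,

$$f(z_T)\ge r-2\sqrt r/\xi . \tag{15}$$

#### Choosing the Gaussians

Apply Lemma 8 with $\gamma=1$. By (11) and (12), the resulting $J$ has $|J|\,\epsilon^{r^2/16}\to\infty$. By (15), $f\ge r-4\sqrt r/\xi$ on the hull of its points.

We use Natarajan's lemma ([13]; see [16, Lemma 29.4]). A set $J\subseteq\mathcal C^B$ *shatters* a set of positions if there are two distinct symbols for each of these positions such that every combination of them occurs in some element of $J$. The lemma states that if no set of more than $m$ positions is shattered, then $|J|\le B^m|\mathcal C|^{2m}$. This bound is $O(\epsilon^{-r^2/16})$, so for small $\epsilon$ our set shatters $m$ blocks.

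Number these blocks $1,\dots,m$, with symbols $A_j\ne A_j'$. Choose $T_j\in J$ whose $j$th block is $A_j'$ and whose $i$th block is $A_i$ for the other $i\le m$.

The point $\frac1m\sum_j\theta_{T_j}$ is the average, over the cyclic shifts $\varsigma$ of $\{1,\dots,m\}$, of the points $\frac1m\sum_j\theta_{T_j,\varsigma(j)}$. By convexity, one of these has $f\ge r-4\sqrt r/\xi$. After relabeling $a_1,\dots,a_m$, we may take $\varsigma$ to be the identity. Put

$$q_j=q_{T_j,j},\qquad q=\pi\Big(\frac1m\sum_j\theta_{T_j,j}\Big).$$

The matrix $I-\mathrm E_quu^\top$ is positive semidefinite with trace at most $4\sqrt r/\xi$. By (11), its eigenvectors with eigenvalue at most $\xi$ span a subspace of codimension at most $t-m$. For each $j$, this subspace meets the span of the top $t$ right singular vectors of $A_j'-A_j$ in dimension at least $m$. We can therefore choose orthonormal $\nu_1,\dots,\nu_m$, one from each intersection, and write

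$$\nu_j=(A_j'-A_j)^\top\alpha_j,\qquad\|\alpha_j\|\le\xi/\epsilon .$$

Let $v^{(j)}$ be the $j$th block of $v$. Define $U_j=\nu_j\cdot u$ and $X_j=\alpha_j\cdot(v^{(j)}-A_ju)$. They have two properties.

- **(a)** Under each $q_i$, the variable $U_j$ is standard normal. The variables $X_j-\mathbf 1_{i=j}U_j$ and $a_j-\mathbf 1_{i=j}$ have mean zero and standard deviation at most $\xi$.
- **(b)** Under $q$, the $U_j$ have mean zero and $|\mathrm EU_iU_j-\nu_i\cdot\nu_j|\le\xi$.

For the bound $2\eta-1$, where $m=2$, we replace $(\nu_2,U_2,X_2)$ by $(-\nu_1,-U_1,X_1-U_1)$. Properties (a) and (b) still hold.

#### Finishing the Proof

In this step, constants depend only on $m$ and $\eta$. Let $W=a_1+\dots+a_m$ and define the linear functions

$$M_j=X_j+\phi a_j+\sqrt\xi\,W,\qquad M_j'=U_j-X_j+\phi(W-a_j)+\sqrt\xi\,W .$$

The example is $K=\{M_1\ge0,\dots,M_m\ge0\}$, which has $m+1$ classes.

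By (a), under $q_i$ each of these variables is of one of two types.

- The variables $M_i$ and $M_j'$ for $j\ne i$ have mean $\phi+\sqrt\xi$ and standard deviation $1+O(\xi)$. Each is nonnegative with probability at least $\eta+c\sqrt\xi$.
- The variables $M_i'$ and $M_j$ for $j\ne i$ have mean $\sqrt\xi$ and standard deviation $O(\xi)$. Each is negative with probability $O(\xi)$.

For small $\xi$, the union bound gives $q_i(K)\ge\eta$ for all $i$. Thus $q$ comes from a point of $\operatorname{conv}\Omega_K$.

Each $M_j$ and $M_j'$ satisfies the two-class constraint under every $q_i$. By (ii), it does so under $q$. Under $q$ the means are $\phi/m+\sqrt\xi$ and $\phi(1-1/m)+\sqrt\xi$, so (3) gives

$$\sqrt{\operatorname{Var}_qM_j}\le\frac1m+\frac{\sqrt\xi}\phi,\qquad\sqrt{\operatorname{Var}_qM_j'}\le1-\frac1m+\frac{\sqrt\xi}\phi .$$

On the other hand, $M_j+M_j'=U_j+(\phi+2\sqrt\xi)W$. Lemma 2 gives $\mathrm E_q(W-1)^2\le m\xi^2$, so by (b) this sum has variance $1+O(\xi)$. Identity (9), with weights $1/m$ and $1-1/m$, now yields

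$$\mathrm E_q\big(mM_j-\phi-U_j\big)^2=O(\sqrt\xi).$$

Under $q$, the vector $(mM_1,\dots,mM_m)$ is therefore Gaussian with mean and covariance within $O(\xi^{1/4})$ of $\phi\mathbf 1$ and $(\nu_i\cdot\nu_j)_{i,j}$. The limiting Gaussian gives no mass to the boundary of the positive orthant.

Hence, as $\xi\to0$ and uniformly in $d$ and $\pi$, the confidence $q(K)$ tends to $\eta^m$ when the $\nu_j$ are orthonormal. It tends to $2\eta-1$ when $m=2$ and $\nu_2=-\nu_1$. Choosing $\xi$ so that the error is below $\delta$ in both cases proves the theorem. ■
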